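# Greedy minimization on random planes as Langevin dynamics, with guarantees against data poisoning in overparameterized models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we analyze the walk that minimizes a loss $\ell$ on $\mathbb R^d$ exactly over a sequence of random $k$-dimensional planes. The walk only descends and adds no noise, yet we show that it has a temperature. For smooth losses with a positive, slowly varying Laplacian and natural growth bounds, it follows Langevin dynamics at temperature $|\nabla\ell|^2/(2\Delta\ell)$ for $O(d)$ steps.

Our main theorem treats any nonnegative loss with bounded Hessian that uses $m$ of the $d$ parameters and is trained with weight decay. Once $d$ exceeds a fixed polynomial in the other problem parameters, these $m$ parameters are close in total variation to simulated annealing. In this regime, and with suitable tuning, the walk samples the Gibbs measure in a number of steps polynomial in the inverse spectral gap. On an explicit nonconvex family, the unused parameters give an exponential speedup. With Gaussian initialization, the walk ignores, with high probability, arbitrary nonnegative continuous corruption of the loss on any fixed set whose neighborhood has small volume. Finally, for fixed $k$ and $d\to\infty$, the choice of $k$ affects only the speed of the walk.

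## 1 Introduction

We study the optimization method proposed in *A new stochastic optimization technique for combating data poisoning attacks*, which we cite as [S]. The method draws random $k$-planes through its current point, minimizes the loss on them, and moves to the best point found.

The authors of [S] hope for three things. Convergence on general smooth losses should be governed by something like a spectral gap. The method should overlook corruptions confined to small sets. Its robustness should be controlled by $k$. We prove versions of all three for overparameterized models with weight decay, without changing the algorithm.

**Difficulty of the problem.** In general the first hope fails: a local minimum can trap the walk for exponentially many steps (Theorem 5). The second faces a different obstacle. A single random plane may miss a small set, but a descent method concentrates near a minimizer, and an attacker can put the corruption there. Both questions require the *distribution* of the iterates, which bounds on the decrease of the loss do not provide.

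**Our approach.** Exact minimization ties the mean of a step to its variance, and their ratio is a temperature. Theorem 2 computes it for losses with a positive, slowly varying Laplacian. Now suppose that the data use only some of the parameters. Weight decay on the others releases energy, and the walk can spend this energy climbing the data loss while the total loss falls. Theorem 3 shows that, given polynomially many spare parameters, the used parameters perform simulated annealing.

**Significance of our approach.** Theorem 3 needs no convexity and no assumption on the data distribution. It holds in total variation, and its requirement on $d$ is polynomial in the time horizon. We can therefore transfer mixing and stability properties of Langevin dynamics to a greedy method. The polynomial is large and we do not optimize it.

**Organization of this paper.** Sections 2 and 3 cover earlier work and notation. Section 4 states the approximation and convergence theorems, and Section 5 explains the technique. Section 6 treats robustness, and Section 7 discusses limitations. All proofs are in the appendix.

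## 2 Related Work

**Comparison to existing stochastic techniques.** Random line minimization has polynomial rates on smooth convex losses (Stich et al., 2013). For nonconvex losses, Cartis et al. (2022) give random subspace methods that find stationary points. The global guarantees of Cartis et al. (2021) wait for a plane to hit a near-optimal set, which can take exponentially long when $k$ is well below the effective dimension. The rates in [S] and in K. Gupta et al. (2026) depend on a gap parameter that measures how the optimum varies between planes. These analyses do not identify the law of the iterates.

Diffusion limits of Metropolis chains are classical (Gelfand & Mitter, 1991), but there the acceptance rule prescribes the temperature. Closest in spirit is Whitelam et al. (2021), who relate selection among small mutations to noisy gradient descent. Our walk has no step size, since it minimizes globally on each plane. The idea that many simple coordinates can act as a heat bath comes from statistical mechanics (Ford et al., 1965). Our use of Langevin dynamics for nonconvex learning follows Raginsky et al. (2017).

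**Data poisoning in Machine Learning.** The idea that random planes overlook small sets is due to [S] and K. Gupta et al. (2026), who express it through a clipped loss. Theorem 8 gives a criterion in terms of volume that covers the whole trajectory.

The stability of Gibbs measures underlies the exponential mechanism (McSherry & Talwar, 2007), and such stability limits poisoning (Ma et al., 2019). D. Gupta et al. (2025) and Hu et al. (2026) study whether random directions alone provide privacy, and show that they often do not.

## 3 Preliminaries

**Notation.** We write $G_{k,d}$ for the Grassmannian with its uniform measure, and always take $2\le k<d$. We write $\mathrm{TV}$ for the total variation distance between laws. A function is *$L$-smooth* if it is $C^2$ and $\|\nabla^2f\|\le L$. If also $f\ge0$, then $|\nabla f|^2\le 2Lf$.

**Overparameterized losses.** Except in Theorem 2, we consider

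$$\ell(z)=f(x)+\tfrac\lambda2|z|^2,\qquad z=(x,w)\in\mathbb R^m\times\mathbb R^{d-m},\tag{1}$$

where the data loss $f\ge0$ is $L$-smooth. For an initial point $z_0=(x_0,w_0)$, put

$$F(x)=f(x)+\tfrac\lambda2|x|^2,\qquad \Lambda=L+\lambda,\qquad \sigma=|w_0|/\sqrt d .$$

By rotation invariance, $x$ may be the projection onto any subspace, and the algorithm need not know which. For example, in a network with a linear first layer, $n$ training points and input dimension $D>n$, each first-layer neuron has at least $D-n$ spare directions.

**Gibbs measures.** Let $\mu_\tau\propto e^{-f/\tau}$, when this is integrable. Its *spectral gap* is the largest $\gamma$ such that $\gamma\operatorname{Var}_{\mu_\tau}g\le\tau\int|\nabla g|^2d\mu_\tau$ for all smooth $g$. We use three standard facts (Bakry et al., 2014):

- The diffusion $dZ=-\nabla f(Z)dt+\sqrt{2\tau}\,dB$ contracts the $\chi^2$-divergence from $\mu_\tau$ by $e^{-2\gamma t}$.
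- The gap of a product measure is the smallest gap of its factors.
- Changing $f$ by at most $\rho$ everywhere changes the gap by a factor of at most $e^{2\rho/\tau}$.

The gap is positive if $\langle\nabla f(x),x\rangle\ge c|x|$ for some $c>0$ and all large $x$ (Bakry et al., 2008).

**Change of measure.** The next lemma is Girsanov's theorem combined with the Pinsker and Cauchy–Schwarz inequalities, respectively.

**Lemma 1** *Let $dX=b(t,X)dt+g_t\,dB$, with $b$ Lipschitz in $X$ and $g_t>0$ deterministic and continuous. Let $X'$ solve the same equation from the same point with an additional adapted drift $a_t$. Put $I=\int_0^t|a_s|^2g_s^{-2}ds$. Then $\mathrm{TV}(X_t,X'_t)\le\frac12\sqrt{\mathbb EI}$. If $I\le r$ almost surely, then $\Pr(X_t\in S)^2\le e^r\Pr(X'_t\in S)$ for all Borel $S$.*

**Noise model.** The attacker replaces $f$ by a loss $\tilde f$ on $\mathbb R^m$, where $\mathbb R^m$ includes all directions used by either data set. The attacker knows the data and the algorithm, but not its random choices.

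## 4 Our Results

### 4.1 Random Walk

---

**Algorithm 1** The random walk of [S]

**Require:** $\ell,\ z_0,\ k,\ T\ge1,\ N\ge1$

For $i=1,\dots,N$:

1. Draw independent uniform $\eta_1,\dots,\eta_T\in G_{k,d}$.
2. Let $z_i$ minimize $\ell$ over $\bigcup_j(z_{i-1}+\eta_j)$, breaking ties lexicographically.

**Return** $z_N$.

---

Let $\beta_1,\beta_2,\dots$ be independent, each the maximum of $T$ independent $\mathrm{Beta}(\frac k2,\frac{d-k}2)$ variables. For $T=1$ their mean is $k/d$. They serve as a clock, and the Brownian motions below are independent of them.

**Theorem 2** *Fix $Q\ge2$ and let $k,T\le Q$ and $N\le Qd$. Let $\ell\ge0$ be $Q$-smooth on $\mathbb R^d$. Assume that:*

- *the function $\kappa=\Delta\ell/d$ is at least $1/Q$ and is $(Q/\sqrt d)$-Lipschitz;*
- *$\ell(z_0)\le Qd$, and $\{\ell\le\ell(z_0)\}$ has diameter at most $Q\sqrt d$.*

*For large $d$, Algorithm 1 can be coupled with the solution of*

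$$dZ=-\frac{\nabla\ell(Z)}{\kappa(Z)}dt+\sqrt{\frac{2\tau(Z)}{\kappa(Z)}}\,dB,\qquad \tau=\frac{|\nabla\ell|^2}{2\Delta\ell},\qquad Z_0=z_0,$$

*so that $\frac1d\,\mathbb E|z_N-Z_{\beta_1+\dots+\beta_N}|^2=O_Q(d^{-1/3})$.*

Theorem 2 needs no spare parameters, but it controls only an average over coordinates. For losses of the form (1) we can say much more. Define

$$t_N=-\frac1\lambda\sum_{i\le N}\log(1-\beta_i),\qquad \tau_t=\frac{\lambda\sigma^2}2e^{-\lambda t},$$

and let $X$ be the annealed diffusion

$$dX_t=-\nabla F(X_t)\,dt+\sqrt{2\tau_t}\,dB_t,\qquad X_0=x_0.\tag{2}$$

Call a run *$Q$-bounded* if $Q\ge12$ and each of

$$m,\ k,\ \log T,\ \log d,\ L,\ \lambda^{\pm1},\ \sigma^{\pm1},\ F(x_0),\ e^{\lambda\mathbb Et_N}$$

is at most $Q$. Our main result is the following.

**Theorem 3** *There is an absolute constant $C$ such that every $Q$-bounded run of Algorithm 1 on (1) with $d\ge Q^C$ satisfies*

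$$\mathrm{TV}(x_N,X_{t_N})\le 1/Q .$$

Three features deserve comment.

1. The horizon can be as long as $(\log Q)/\lambda$. Comparing trajectories by Grönwall's inequality would require $d$ exponential in this horizon.
2. The temperature depends on the weight decay and the initialization, but not on $k$ or $T$.
3. With high probability, every subproblem is strongly convex, although $f$ need not be. The black box of [S] is therefore easy to implement in this regime.

### 4.2 Convergence Analysis

Weak weight decay and a large initialization make the cooling slow enough for the walk to equilibrate.

**Theorem 4** *There are absolute constants $C_1,C_2$ with the following property. Let $f\ge0$ be $L$-smooth and let $\mu_\tau$ have spectral gap $\gamma>0$. Let $R\ge12$ bound $m,k,\log T,L,\tau^{\pm1},\gamma^{-1},|x_0|$ and $f(x_0)$. Set $\lambda=R^{-C_1}$ and $\sigma^2=2\tau/\lambda$. For every $d\ge R^{C_2}$ there is an $N\le d$, depending only on $R,k,T,d$, such that*

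$$\mathrm{TV}(x_N,\mu_\tau)\le 1/R .$$

*Moreover, $\int f\,d\mu_\tau-\min f\le\frac{m\tau}2\log\frac{eL}\gamma$.*

Thus an actual spectral gap controls convergence. For general nonconvex losses this gap can be exponentially small. When it is not, the spare parameters can give an exponential improvement.

**Theorem 5** *There is a smooth $\varphi\ge0$ with bounded second derivative such that $f(x)=\sum_{j\le m}\varphi(x^{(j)})$ has $f(0)=m$ and $\min f=0$, and the following hold for $x_0=0$ and $k\le m/2$.*

*(a) Without spare parameters ($d=m$, any $\lambda\ge0$), or without weight decay ($\lambda=0$, any $d\ge m$), we have $x_N=0$ with probability at least $1-NT2^{-m}$.*

*(b) For $T=1$ and suitable $d,N,\lambda^{-1},\sigma$ polynomial in $m$, we have $f(x_N)\le m/100$ with probability at least $0.98$.*

## 5 Main theoretical technique

The minimizer of $s\mapsto\langle v,s\rangle+|s|^2/2$ on a subspace is $-Pv$, where $P$ is the orthogonal projection. The next lemma describes this step exactly.

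**Lemma 6** *Let $v\ne0$, and let $P_1,\dots,P_T$ project onto independent uniform elements of $G_{k,d}$. Put $b_j=|P_jv|^2/|v|^2$ and $Y_j=-\log(1-b_j)$. Let $\beta=\max_jb_j$, and let $P$ be the projection attaining this maximum. Then:*

*(a) With $\theta$ uniform on the unit sphere of $v^\perp$ and independent of $\beta$,*

$$-Pv=-\beta v+\sqrt{\beta(1-\beta)}\,|v|\,\theta .$$

*(b) $\mathbb E\exp((d-k)Y_j/4)\le2^{k/2}$.*

*(c) $Y_j$ has density at most $d/2$. If $T\ge2$, the two largest $Y_j$ are within $\delta$ of each other with probability at most $d\delta/2$.*

**Contextualizing Lemma 6.** In (a), the same number $\beta$ scales both the drift and the variance. This is the relation between friction and noise that defines Langevin dynamics. Changing $k$ or $T$ changes only the law of $\beta$.

Under a Gibbs measure, integration by parts identifies the temperature with $\mathbb E|\nabla\ell|^2/\mathbb E\Delta\ell$ (compare Rugh, 1997). The walk runs at half of this ratio, which is why it keeps cooling.

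### 5.1 Using Lemma 6 to prove Theorem 3

On a typical plane, the loss (1) is nearly an isotropic quadratic. We deduce that one step of $x_i$ can be coupled with (2) at expected distance about $d^{-3/2}$. There are about $d$ steps. The first part of the following lemma lets us add these errors without exponential growth. Its proof uses the couplings of Arnaudon et al. (2006) and Wang (2014).

**Lemma 7** *Let $X$ evolve by the equation in (2).*

*(a) If $\delta\le1/\Lambda$, solutions started at time $t$ from $x$ and $y$ have laws at time $t+\delta$ within total variation $2|x-y|/\sqrt{\tau_t\delta}$.*

*(b) If $X_0\sim\mathcal N(0,\sigma^2I_m)$, then $\Pr(X_t\in S)^2\le\operatorname{vol}(S)(\Lambda/\tau_t)^{m/2}$ for all $t\ge0$ and all Borel $S$.*

No smoothing follows the last step of the walk, so we treat that step separately by a change of variables.

## 6 Robustness

We write $\tilde z_i=(\tilde x_i,\tilde w_i)$ for the walk on the poisoned loss.

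### 6.1 Ignoring a small set

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $x_0\sim\mathcal N(0,\sigma^2I_m)$. Suppose the clean run is $Q$-bounded, with $f(0)$ in place of $F(x_0)$, and $d\ge Q^C$. Let $\tilde f\ge0$ be any continuous function equal to $f$ outside a set $U$, and let $U^+$ be the closed $1/Q$-neighborhood of $U$. Put $\tau_*=\tau_{\mathbb Et_N}$. If both walks use the same initial point and planes, then*

$$\Pr(\tilde z_i\ne z_i\text{ for some }i\le N)\le\frac1Q+Q^C\sqrt{\operatorname{vol}(U^+)\,(3\Lambda/\tau_*)^{m/2}} .$$

In particular, the bound is at most $1/Q+Q^C2^{-m/2}$ if $U^+$ has no more volume than a ball of radius $\frac1{15}\sqrt{m\tau_*/\Lambda}$. The set may have any shape and may contain the clean minimizer. The corruption may be arbitrarily steep.

### 6.2 Temperature as a measure of robustness

Now let $f$ be an average of per-example losses plus a fixed regularizer. The attacker replaces a fraction $\rho$ of the examples, which may change the loss everywhere.

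**Theorem 9** *Assume that $f$ and $\tilde f$ are nonnegative and $L$-smooth.*

*(a) If all per-example losses, including the replacements, are $G$-Lipschitz and both runs satisfy the hypotheses of Theorem 3, then*

$$\mathrm{TV}(x_N,\tilde x_N)\le\frac2Q+\frac{\rho G}{\lambda\sigma}\sqrt{\mathbb Ee^{\lambda t_N}-1}.$$

*For $T=1$, $\mathbb Ee^{\lambda t_N}=\big(\frac{d-2}{d-k-2}\big)^N$.*

*(b) Suppose all per-example losses take values in $[0,1]$, $\rho\le\tau$, and $f$ satisfies the hypotheses of Theorem 4. Choose the parameters of that theorem with $8R$ in place of $R$. Then, for every Borel $S$,*

$$\Pr(\tilde x_N\in S)\le e^{2\rho/\tau}\Pr(x_N\in S)+2/R .$$

For example, $S$ can be the set of models on which a given backdoor succeeds.

### 6.3 Dependence of robustness on $k$

**Corollary 10** *Fix $f,x_0,\lambda,\sigma,k$ and $t>0$ in the setting (1), with $\lambda,\sigma>0$ and $T=1$. If $d\to\infty$ and $Nk/(\lambda d)\to t$, then $x_N\to X_t$ in total variation.*

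In this limit, $k$ and $N$ matter only through their product, on both clean and smoothly poisoned losses. Decreasing $k$ at fixed $N$ amounts to stopping earlier, at a higher temperature.

## 7 Discussion

We have identified the temperature of greedy minimization on random planes. With weight decay and polynomially many spare parameters, this gives convergence governed by a spectral gap and explicit limits on poisoning.

Our results concern the affine walk of [S]. Its experiments use a variant with subspaces through the origin, in dimensions far below our bounds. Corollary 10 therefore suggests an explanation of those experiments but does not establish one. It remains open how much overparameterization is necessary, and whether Theorem 3 extends to nonsmooth losses.

## References

[S] *A new stochastic optimization technique for combating data poisoning attacks.* Manuscript.

M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

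D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.

D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

C. Cartis, J. Fowkes, Z. Shao. Randomised subspace methods for non-convex optimization, with applications to nonlinear least-squares. arXiv:2211.09873, 2022.

C. Cartis, E. Massart, A. Otemissov. Global optimization using random embeddings. arXiv:2107.12102, 2021.

K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 1987.

G. Ford, M. Kac, P. Mazur. Statistical mechanics of assemblies of coupled oscillators. *J. Math. Phys.*, 1965.

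S. Gelfand, S. Mitter. Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions. *J. Optim. Theory Appl.*, 1991.

D. Gupta, M. Razaviyayn, V. Sharan. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610, 2025.

K. Gupta, S. D. Miller, P. Ravikumar, R. Venkatesan. Stochastic global optimization of continuous functions via random walks on Grassmannians. arXiv:2605.14151, 2026.

Y. Hu, J. Düngler, B. Schölkopf, A. Sanyal. LoRA and privacy: when random projections help (and when they don't). arXiv:2601.21719, 2026.

Y. Ma, X. Zhu, J. Hsu. Data poisoning against differentially-private learners: attacks and defenses. *IJCAI*, 2019.

F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

V. Milman, G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces.* Springer, 1986.

M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

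H. Rugh. Dynamical approach to temperature. *Phys. Rev. Lett.*, 1997.

S. Stich, C. Müller, B. Gärtner. Optimization of convex functions with random pursuit. *SIAM J. Optim.*, 2013.

D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, 1990.

F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.*, 2014.

S. Whitelam, V. Selin, S.-W. Park, I. Tamblyn. Correspondence between neuroevolution and gradient descent. *Nature Communications*, 2021.

# A Appendix

We realize $\beta_i$ as the variable $\beta$ of Lemma 6 for the vector $\nabla\ell(z_{i-1})$ and the planes of iteration $i$. If the gradient vanishes, we use any fixed nonzero vector. By rotation invariance, $\beta_i$ is independent of all earlier iterations and has the law given in Section 4.

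## A.1 Proof of Lemma 6

**Proof.** (a) Since $\langle Pv,v\rangle=|Pv|^2=\beta|v|^2$, the component of $Pv$ orthogonal to $v$ has squared length $\beta(1-\beta)|v|^2$. Rotations fixing $v$ preserve both $\beta$ and the law of the planes. Hence the direction of this component is uniform given $\beta$.

(b) The density $p$ of $Y_j$ is proportional to $(1-e^{-y})^{k/2-1}e^{-(d-k)y/2}$. In the integral for the exponential moment, substitute $y=2y'$ and use $1-e^{-2y'}\le2(1-e^{-y'})$.

(c) The first factor of $p$ is nondecreasing, so $p(y)\le\frac d2\Pr(Y_j>y)$. This bounds the density. Given the second largest value $y$, the largest is distributed as $Y_j$ conditioned on $Y_j>y$. It is therefore at most $y+\delta$ with probability at most $d\delta/2$. ∎

## A.2 Proof of Lemma 7

**Proof.** (a) Start $X$ from $x$ and put $X'_s=X_s+(1-\frac{s-t}\delta)(y-x)$. Then $X'$ starts from $y$, meets $X$ at time $t+\delta$, and has an additional drift of norm at most $2|x-y|/\delta$. On this interval $\tau_s\ge\tau_t/e$. Apply Lemma 1.

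(b) Fix $y\in\mathbb R^m$. If $t\ge1/\Lambda$, put $X'_s=X_s+(1-\Lambda(t-s))_+\,y$. The additional drift has norm at most $2\Lambda|y|$ and acts for time $1/\Lambda$. Since $\tau_s\ge\tau_t$, Lemma 1 gives

$$\Pr(X_t\in S)^2\,e^{-2\Lambda|y|^2/\tau_t}\le\Pr(X_t+y\in S).\tag{3}$$

If $t<1/\Lambda$, put $X'=X+y$, for which $I\le\Lambda|y|^2/(2\tau_t)$. By Cauchy–Schwarz, shifting the initial Gaussian costs a further factor $e^{|y|^2/\sigma^2}\le e^{\Lambda|y|^2/(2\tau_t)}$. So (3) holds again.

Integrating (3) over $y$ gives $\Pr(X_t\in S)^2(\pi\tau_t/2\Lambda)^{m/2}\le\operatorname{vol}(S)$. ∎

## A.3 Proof of Theorem 2

**Proof.** Constants here depend only on $Q$. The loss decreases, so every iterate $z$ has $|\nabla\ell(z)|^2=O(d)$, and every minimizing step has length at most $Q\sqrt d$.

*The loss on a random plane.* For a unit vector $\theta$, put

$$q(r,\theta)=\frac2{r^2}\big[\ell(z+r\theta)-\ell(z)-r\langle\nabla\ell(z),\theta\rangle\big].$$

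This function is $2Q$-Lipschitz in $\theta$ and $4Q$-Lipschitz in $\log r$. By the divergence theorem, its spherical mean is $\bar q(r)=2r^{-2}\int_0^ru\,\bar\kappa(u)\,du$, where $\bar\kappa(u)$ is the mean of $\kappa$ on the ball of radius $u$ about $z$. Thus $\bar q\ge1/Q$ and $|\bar q(r)-\kappa(z)|\le Qr/\sqrt d$.

We argue as in the proof of Dvoretzky's theorem (Milman & Schechtman, 1986). By Lévy's concentration inequality, a deviation of $d^{-0.45}/2$ at one uniform $\theta$ has probability at most $2e^{-cd^{0.1}}$. Take a union bound over a net of size $d^{O(1)}$, and use Lemma 6(b). With probability $1-O(d^{-3})$, we get $b_j=O(\log d/d)$ for all $j$, and

$$|q(r,\theta)-\bar q(r)|\le d^{-0.45}\quad\text{for all }r\in[1/d,Q\sqrt d]\text{ and all unit }\theta\in\textstyle\bigcup_j\eta_j .$$

On this event, the minimizing step in each plane has length $O(\sqrt{\log d})$. Put $s_j^\circ=-P_j\nabla\ell/\kappa$, evaluated at $z$. For $s\in\eta_j$ of length $O(\sqrt{\log d})$,

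$$\ell(z+s)-\ell(z)=\frac\kappa2|s-s_j^\circ|^2-\frac{b_j|\nabla\ell|^2}{2\kappa}+O(d^{-2/5}).$$

Hence the minimizing step in $\eta_j$ is within $O(d^{-1/5})$ of $s_j^\circ$.

Let $e$ be the actual step minus $s^\circ=-P\nabla\ell/\kappa$. By Lemma 6(c), the walk picks a plane without the largest $b_j$ with probability $O(d^{3/5}/|\nabla\ell|^2)$. In that case $|e|^2=O(|\nabla\ell|^2\log d/d+d^{-2/5})$. Since $|e|^2=O(d)$ always, we obtain $\mathbb E|e|^2=O(d^{-1/3})$.

Moreover, $e$ lies in $\eta_1+\dots+\eta_T$, a uniform subspace of dimension $kT$. For each unit vector $u$, Cauchy–Schwarz gives $|\mathbb E\langle e,u\rangle|\le\sqrt{\mathbb E|e|^2\,kT/d}$. So $|\mathbb Ee|=O(d^{-2/3})$.

*The coupling.* Put $A=-\nabla\ell/\kappa$ and $\alpha=|\nabla\ell|/(\kappa\sqrt d)$. These are the coefficients of $Z$. Give the vector $\theta$ of Lemma 6(a) an independent $\chi_{d-1}$ length and add an independent standard Gaussian component along $v$. This produces $\xi_i\sim\mathcal N(0,I_d)$, independent of $\beta_i$ and the past, with $\mathbb E|\theta-\xi_i/\sqrt d|^2=O(1/d)$. Consequently,

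$$z_i=z_{i-1}+\beta_iA(z_{i-1})+\alpha(z_{i-1})\sqrt{\beta_i}\,\xi_i+e_i',$$

where $e_i'$ has conditional mean $O(d^{-2/3})$ and conditional second moment $O(d^{-1/3})$.

Let $B$ have increments $\sqrt{\beta_i}\xi_i$ on successive intervals of length $\beta_i$, filled in with independent Brownian bridges. Put $\delta_i=Z_{\beta_1+\dots+\beta_i}-z_i$. For an iterate $z$ and any $z'$, the hypotheses give

$$|A(z)-A(z')|+\sqrt d\,|\alpha(z)-\alpha(z')|=O(|z-z'|).$$

Given the past and $\beta_i$, Grönwall's inequality yields $\mathbb E|Z_s-z_{i-1}|^2=O(|\delta_{i-1}|^2+\beta_id)$ on the $i$th interval. Therefore $\delta_i-\delta_{i-1}$ has conditional mean $O(|\delta_{i-1}|/d+d^{-2/3})$ and conditional second moment $O(|\delta_{i-1}|^2/d+d^{-1/3})$. It follows that

$$\mathbb E|\delta_i|^2\le(1+O(1/d))\,\mathbb E|\delta_{i-1}|^2+O(d^{-1/3}).$$

Iterating $N\le Qd$ times gives $\mathbb E|\delta_N|^2=O(d^{2/3})$. ∎

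## A.4 Proof of Theorem 3

We need one elementary lemma.

**Lemma 11** *Let $\xi\sim\mathcal N(0,I_m)$. Suppose a measurable map $e$ has norm and Lipschitz constant at most $\epsilon\le1/2$ on the ball $\{|\xi|\le r\}$. Then*

$$\mathrm{TV}(\xi+e(\xi),\xi)\le\Pr(|\xi|>r)+\epsilon(m+r+1).$$

**Proof.** On the ball, $\xi\mapsto\xi+e(\xi)$ is injective with Jacobian at least $(1-\epsilon)^m$. The Gaussian density at the image is at least $e^{-\epsilon r-\epsilon^2/2}$ times the density at $\xi$. By change of variables, every Borel $S$ satisfies

$$\Pr(\xi\in S)\ge(1-\epsilon(m+r+1))\Pr(\xi+e(\xi)\in S,\ |\xi|\le r).\qquad∎$$

**Proof of Theorem 3.** We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le Q^cB$ for an absolute constant $c$. The constant $C$ is chosen last. Thus, for fixed $a>0$, a quantity $\tilde O(d^{-a})$ is smaller than any prescribed power of $1/Q$.

Let $\Pi$ be the projection $z\mapsto x$, and put

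$$v_i=\nabla\ell(z_i)/\lambda=(\nabla F(x_i)/\lambda,\,w_i),\qquad h_i=t_i-t_{i-1},\qquad\sigma_i^2=\sigma^2e^{-\lambda t_i}.$$

Since $\ell\ge0$ is $\Lambda$-smooth and decreases along the walk, $|v_i|^2\lesssim d$. Since $\lambda\mathbb Eh_i\ge\mathbb E\beta_i\ge k/d$, we have $N\mathbb E\beta_i\le\log Q$ and $N\le d\log Q$. Lemma 6(b) gives $\mathbb Eh_i^2\lesssim d^{-2}$, so

$$\operatorname{Var}t_N\lesssim1/d.\tag{4}$$

Apply Lemma 6(b) to $v_{i-1}$ and to the first $m$ coordinate vectors. It provides a number $a\lesssim1/d$ such that, with conditional probability at least $1-d^{-3}$, the planes of iteration $i$ satisfy

$$b_j\le a,\qquad\|\Pi P_j\|^2\le a\qquad(j\le T).$$

Call such an iteration *typical*. Let $E_i$ be the event that iterations $1,\dots,i$ are typical, $F(x_j)\le Q^7$ for all $j\le i$, and $\lambda t_i\le\lambda\mathbb Et_N+1$. Let $H_i$ be the event that $E_{i-1}$ holds and iteration $i$ is typical. On $E_i$ we have $|\nabla F(x_i)|\lesssim1$ and $\sigma_i^{-1}\lesssim1$. Within one iteration we abbreviate $z_{i-1},x_{i-1},w_{i-1},v_{i-1}$ to $z,x,w,v$.

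**Step 1: one iteration.** Assume $H_i$. For $s\in\eta_j$,

$$\ell(z+s)=\ell(z)+\lambda\langle v,s\rangle+\tfrac\lambda2|s|^2+r(\Pi s),$$

where $r$ is the first-order Taylor remainder of $f$ at $x$. It is $L$-smooth, with $r(0)=0$ and $\nabla r(0)=0$. As $La\le\lambda/2$, the displayed function is strongly convex on $\eta_j$. Its minimizer $s_j$ satisfies

$$\lambda(s_j+P_jv)=-P_j\Pi^\top\nabla r(\Pi s_j),$$

so $|s_j+P_jv|\le(La/\lambda)|s_j|$. Since $|P_jv|\lesssim1$, we obtain

$$|s_j|\lesssim1,\qquad|s_j+P_jv|\lesssim\frac1d,\qquad\ell(z+s_j)=\ell(z)-\frac\lambda2b_j|v|^2+\tilde O(1/d).\tag{5}$$

Now $\frac\lambda2|v|^2=\ell(z)-F(x)+|\nabla F(x)|^2/(2\lambda)=\ell(z)+\tilde O(1)$. Hence (5) gives $\ell(z_i)=(1-\beta_i)\ell(z_{i-1})+\tilde O(1/d)$. Iterating, $\ell(z_i)=e^{-\lambda t_i}\ell(z_0)+\tilde O(1)$ on $E_i$. Therefore

$$|v_i|^2=d\sigma_i^2+\tilde O(1)\quad\text{on }E_i.\tag{6}$$

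**Step 2: the ideal step.** By Lemma 6(a),

$$y_i:=-\Pi Pv=-\frac{\beta_i}\lambda\nabla F(x)+\sqrt{\beta_i(1-\beta_i)}\,|v|\,\Pi\theta.\tag{7}$$

On $H_i$, both $y_i$ and $x_i-x$ have norm $\tilde O(d^{-1/2})$. If the walk picks the plane with the largest $b_j$, they differ by $\tilde O(d^{-3/2})$, by (5) and typicality.

Otherwise, (5) and (6) force the two largest $b_j$ to be within $\tilde O(d^{-2})$. By Lemma 6(c), this has probability $\tilde O(1/d)$. Thus

$$\mathbb E\big[\,|x_i-x-y_i|\,\mathbf 1_{H_i}\mid\text{past}\big]\lesssim d^{-3/2}.\tag{8}$$

**Step 3: $E_N$ is likely.** Given a past in $E_{i-1}$, equations (6) and (7) imply

$$\langle\nabla F(x),\mathbb Ey_i\rangle\le0,\qquad\mathbb E|y_i|^2\le m\sigma^2\mathbb E\beta_i+\tilde O(d^{-2}).$$

An atypical iteration has probability at most $d^{-3}$, and $|y_i|\lesssim\sqrt d$ always. By smoothness and (8),

$$\mathbb E\big[(F(x_i)-F(x_{i-1}))\mathbf 1_{H_i}\big]\le\tfrac\Lambda2m\sigma^2\mathbb E\beta_i+\tilde O(d^{-3/2}).$$

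The events $H_i$ decrease. Hence $F(x_0)+\sum_i(F(x_i)-F(x_{i-1}))\mathbf 1_{H_i}$ equals $F$ at a stopped iterate. It is nonnegative and has mean at most $2Q^5$, so it exceeds $Q^7$ with probability at most $2/Q^2$. The other ways for $E_N$ to fail have total probability $\tilde O(1/d)$, by (4). Therefore

$$\Pr(E_N^c)\le1/(2Q).\tag{9}$$

**Step 4: all steps but the last.** We use the telescoping method of Talay & Tubaro (1990). Fix a Borel function $g:\mathbb R^m\to[0,1]$. Given the clock, put $u_i(x)=\mathbb E[g(X_{t_N})\mid X_{t_i}=x]$. Then

$$|\mathbb Eg(x_N)-\mathbb Eg(X_{t_N})|\le\Pr(E_N^c)+\sum_{i=1}^N\Big|\mathbb E\big[(u_i(x_i)-u_{i-1}(x_{i-1}))\mathbf 1_{E_{i-1}}\big]\Big|.\tag{10}$$

Fix $i<N$. Condition on a past in $E_{i-1}$ and on $\beta_{i+1},\dots,\beta_N$. The latter are independent of iteration $i$. If $\beta_i\le a$, Lemma 7(a) bounds the Lipschitz constant of $u_i$ by $\tilde O(1+(t_N-t_i)^{-1/2})$.

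Given $\beta_i\le a$, we couple $y_i$ with the diffusion. The vector $\Pi\theta$ has the law of $\Sigma^{1/2}\theta'$. Here $\theta'$ consists of $m$ coordinates of a uniform unit vector in $\mathbb R^{d-1}$, and

$$\Sigma=I-(\Pi v)(\Pi v)^\top/|v|^2=I+\tilde O(1/d).$$

Diaconis & Freedman (1987) show that $\sqrt{d-1}\,\theta'$ is within total variation $2(m+3)/(d-m-4)$ of $\xi\sim\mathcal N(0,I_m)$. Both vectors have sub-Gaussian tails and $\log d\le Q$. A maximal coupling therefore has expected distance $\tilde O(1/d)$.

Also $h_i=\beta_i/\lambda+\tilde O(d^{-2})$. With (6) and (7), this places $y_i$ at expected distance $\tilde O(d^{-3/2})$ from

$$-h_i\nabla F(x)+\sigma_{i-1}\sqrt{\beta_i}\,\xi.$$

The noise in (2) over $[t_{i-1},t_i]$ has variance exactly $\sigma_{i-1}^2\beta_i$ per coordinate. Start (2) from $x$ and take its noise increment to be $\sigma_{i-1}\sqrt{\beta_i}\,\xi$. Its increment differs from the last display by $\int(\nabla F(X_s)-\nabla F(x))\,ds$, whose expected norm is $\tilde O(h_i^{3/2})=\tilde O(d^{-3/2})$.

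Together with (8), this bounds the $i$th term of (10) by $\tilde O(d^{-3/2})\big(1+\mathbb E(t_N-t_i)^{-1/2}\big)$. By convexity and the density bound in Lemma 6(c),

$$\mathbb E(t_N-t_i)^{-1/2}\le(N-i)^{-1/2}\,\mathbb Eh_1^{-1/2}\lesssim\sqrt{d/(N-i)}.$$

The terms with $i<N$ therefore sum to $\tilde O(d^{-1/2})$.

**Step 5: the last step.** Fix a past in $E_{N-1}$. Let $\nu$ be the mixture of $\mathcal N(0,\sigma_{N-1}^2\beta_NI_m)$ over $\beta_N$. By Lemma 1, the increment of the diffusion is within total variation $\tilde O(d^{-1/2})$ of $\nu$. We show that the increment of the walk is within $\tilde O(d^{-1/4})$ of $\nu$.

Write $\eta_j=\{(A_ju,B_ju):u\in\mathbb R^k\}$, with independent standard Gaussian matrices $A_j\in\mathbb R^{m\times k}$ and $B_j\in\mathbb R^{(d-m)\times k}$. The singular values of a Gaussian $p\times q$ matrix, $p\ge q$, are within $\sqrt q+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001). So, with probability $1-O(d^{-3})$, the iteration is typical and

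$$\|A_j\|\lesssim1,\qquad\|B_j^\top B_j-dI\|\lesssim\sqrt d\qquad(j\le T).$$

Put $u_j^\circ=-(B_j^\top B_j)^{-1}B_j^\top w$ and $c_j=|u_j^\circ|$. The minimizer $s_j=(A_ju,B_ju)$ satisfies

$$u=u_j^\circ-(\lambda B_j^\top B_j)^{-1}A_j^\top\nabla F(x+A_ju).\tag{11}$$

Hence $|u-u_j^\circ|\lesssim1/d$. Also $|s_j|^2=d|u|^2(1+\tilde O(d^{-1/2}))$. Comparing with (5) and (6),

$$c_j^2=\sigma_{N-1}^2b_j+\tilde O(d^{-3/2}).$$

Let $J$ maximize $c_j$. This index depends only on the matrices $B_j$. By Lemma 6(c), outside an event of probability $\tilde O(d^{-1/4})$, the walk picks plane $J$ and $\beta_N\ge d^{-5/4}$. In that case

$$d^{-5/8}\lesssim c_J\lesssim d^{-1/2},\qquad c_J^2=\sigma_{N-1}^2\beta_N\big(1+\tilde O(d^{-1/4})\big).\tag{12}$$

It remains to find the law of $y=\Pi s_J$. Condition on the matrices $B_j$ and on the restriction of $A_J$ to $(u_J^\circ)^\perp$. Keep only outcomes that satisfy the above norm bounds and the first part of (12). The remaining variable $\xi=A_Ju_J^\circ/c_J$ is standard Gaussian. By (11),

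$$y=c_J\xi-M(\xi)\nabla F(x+y),\qquad M(\xi)=A_J(\lambda B_J^\top B_J)^{-1}A_J^\top .$$

On the ball $|\xi|\le Q^2$, the matrix $M$ has norm and Lipschitz constant $\tilde O(1/d)$. The equation is therefore a contraction in $y$. Its unique solution has norm and Lipschitz constant $\tilde O(d^{-1/2})$ as a function of $\xi$. It follows that $y/c_J-\xi$ has norm and Lipschitz constant $\tilde O(d^{-3/8})$.

By Lemma 11, $y$ is conditionally within total variation $\tilde O(d^{-3/8})$ of $\mathcal N(0,c_J^2I_m)$. By (12) and Lemma 11 applied to a dilation, the mixture of these Gaussians is within $\tilde O(d^{-1/4})$ of $\nu$.

Substituting Steps 3–5 into (10) gives the bound $1/(2Q)+\tilde O(d^{-1/4})\le1/Q$. ∎

## A.5 Proof of Theorem 4

**Proof.** Let $dZ=-\nabla f(Z)ds+\sqrt{2\tau}\,dB$ with $Z_0=x_0$, and put $\mathcal Z=\int e^{-f/\tau}$.

*Mixing of $Z$.* Each coordinate has variance at most $\tau/\gamma$ under $\mu_\tau$. So half the mass lies in a ball of radius $\sqrt{2m\tau/\gamma}$. Since $f\ge0$, this gives $\log\mathcal Z\le R^{O(1)}$.

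By Lemma 1, there is a $\delta=R^{-O(1)}\le1/(4L)$ such that $Z_\delta$ is within total variation $1/(8R)$ of $\mathcal N(x_0,2\tau\delta I)$. Smoothness gives $f(y)\le2f(x_0)+L|y-x_0|^2$. The density of this Gaussian relative to $\mu_\tau$ is therefore at most

$$\mathcal Z\,e^{2f(x_0)/\tau}(4\pi\tau\delta)^{-m/2}\le\exp(R^{O(1)}).$$

Contraction of $\chi^2$ provides a fixed power $S$ of $R$ with $\mathrm{TV}(Z_s,\mu_\tau)\le1/(4R)$ for all $s\ge S$.

*Comparison with $X$.* In the time variable $s=(1-e^{-\lambda t})/\lambda$, equation (2) has noise coefficient $\sqrt{2\tau}$ and drift $-(\nabla f(x)+\lambda x)/(1-\lambda s)$. Relative to it, $Z$ has the additional drift

$$\lambda\,\frac{s\nabla f(Z_s)+Z_s}{1-\lambda s}.$$

Itô's formula gives $\mathbb Ef(Z_s)\le f(x_0)+mL\tau s$. Hence $\mathbb E|\nabla f(Z_s)|^2$ and $\mathbb E|Z_s|^2$ are $R^{O(1)}$ for $s\le4S$. For large $C_1$, Lemma 1 bounds the total variation between the two processes by $1/(4R)$ at each such $s$.

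*Choice of $N$.* Let $N$ be the least integer with $\mathbb Et_N\ge2S$. For large $C_2$, Lemma 6(b) gives $\mathbb Et_N\le3S$. In particular $\lambda\mathbb Et_N\le1$, so $N\le d$. The run is $Q$-bounded with $Q=\max(R^{O(1)},\log d)\ge4R$, and $d\ge Q^C$. By (4), the value of $s$ corresponding to $t_N$ lies in $[S,4S]$ with probability at least $1-1/(4R)$. Theorem 3 now proves the first claim.

*The excess loss.* We use the entropy argument of Raginsky et al. (2017). The minimum of $f$ is attained, because smoothness and $\mathcal Z<\infty$ force $f\to\infty$ at infinity. The Gaussian maximizes entropy for given variances, so

$$\frac1\tau\int f\,d\mu_\tau+\log\mathcal Z\le\frac m2\log\frac{2\pi e\tau}\gamma.$$

Smoothness at a minimizer gives $\log\mathcal Z\ge-\frac1\tau\min f+\frac m2\log\frac{2\pi\tau}L$. Subtracting proves the second claim. ∎

## A.6 Proof of Theorem 5

**Proof.** Put $K=1023$, $q_0(s)=1+Ks^2$ and $q_1(s)=K(s-1)^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $s\le1/3$ and to $0$ for $s\ge2/3$. Set $\varphi=\chi q_0+(1-\chi)q_1$. Then $\varphi(0)=1$, $\varphi(1)=0$ and $\varphi\ge\min(q_0,q_1)$.

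(a) In either case, a move from $x=0$ to $y\ne0$ requires $f(y)\le m$. Let $S$ be the set of coordinates of $y$ at which $q_1\le q_0$. Then

$$m\ge f(y)\ge m-|S|+K|y-\mathbf 1_S|^2.$$

So $S\ne\emptyset$, and the unit vector $\mathbf 1_S/\sqrt{|S|}$ is within squared distance $1/K$ of the projection of the chosen subspace to $\mathbb R^m$.

Each sampled subspace projects to a uniform element of $G_{k,m}$. For a fixed $S$ and one subspace, the probability of this event is

$$\Pr\big((K-1)\chi^2_{m-k}\le\chi^2_k\big)\le\mathbb Ee^{(\chi_k^2-(K-1)\chi^2_{m-k})/4}=2^{k/2}\,512^{-(m-k)/2}\le4^{-m},$$

where the two $\chi^2$ variables are independent. Take a union bound over $2^m$ sets and $NT$ subspaces.

(b) Choose a constant $\tau$ so small that $\varphi$ has mean at most $10^{-4}$ under its one-dimensional Gibbs measure. This measure has a positive gap, so the gap of the product $\mu_\tau$ is a positive constant independent of $m$. Markov's inequality gives $\mu_\tau(f>m/100)\le0.01$. Apply Theorem 4 with $100\le R=O(m)$ and $d=\lceil R^{C_2}\rceil$. ∎

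## A.7 Proof of Theorem 8

**Proof.** Smoothness gives $\mathbb EF(x_0)\le f(0)+\Lambda m\sigma^2/2\le2Q^4$. Define $E_i$ and $H_i$ for the clean walk as in A.4, with $Q^6$ in place of $Q$, and intersect them with $\{F(x_0)\le Q^6\}$. By (9) and Markov's inequality, $\Pr(E_N^c)\le1/(4Q)$.

*The walks agree away from $U$.* Suppose that $H_i$ holds, both walks are at $z=(x,w)$ before iteration $i$, and $\operatorname{dist}(x,U)>1/(2Q)$. Let $s\in\eta_j$ be a step at which either total loss is at most $\ell(z)$. Both data losses are nonnegative, so

$$|s|^2\le2|P_jz|\,|s|+2f(x)/\lambda.$$

Since $z=v-(\nabla f(x)/\lambda,0)$, we have $|P_jz|\lesssim1$. Thus $|s|\lesssim1$ and $|\Pi s|\lesssim d^{-1/2}$, so $x+\Pi s\notin U$. The two losses therefore have the same minimizers on these planes, and the walks take the same step.

*It suffices to check polynomially many iterates.* The increments $(x_i-x_{i-1})\mathbf 1_{H_i}$ have norm $\tilde O(d^{-1/2})$. By (7) and (8), their conditional means are $\tilde O(1/d)$.

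Call the multiples of $\lceil d/Q^{C'}\rceil$ in $[0,N]$ *checkpoints*. There are at most $Q^{C'+1}$ of them. For a large absolute $C'$, apply Azuma's inequality to each coordinate and take a union bound over the iterates. Except with probability $1/(4Q)$, on $E_N$ every iterate is within $1/(2Q)$ of the iterate at the preceding checkpoint. The walks then coincide unless $x_i\in U^+$ at some checkpoint $i$.

*Checkpoints avoid $U^+$.* Apply Theorem 3 conditionally on $x_0$, with $Q^{C''}$ in place of $Q$. This gives

$$\Pr(x_i\in U^+)\le\Pr(X_{t_i}\in U^+)+3Q^{4-C''}.$$

By (4), $\tau_{t_i}\ge\tau_*/e$ except with probability $\tilde O(1/d)$. Lemma 7(b) then yields

$$\Pr(X_{t_i}\in U^+)\le\sqrt{\operatorname{vol}(U^+)(3\Lambda/\tau_*)^{m/2}}+\tilde O(1/d).$$

Take $C''=C'+8$, sum over the checkpoints, and choose $C$ large. ∎

## A.8 Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9.** (a) The drifts of the clean and poisoned diffusions differ by at most $2\rho G$, and their clocks have the same law. We have

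$$\int_0^t\frac{ds}{2\tau_s}=\frac{e^{\lambda t}-1}{\lambda^2\sigma^2}.$$

Apply Lemma 1 given the clock, average using Jensen's inequality, and apply Theorem 3 to both runs. For $T=1$, the Beta integral gives $\mathbb E(1-\beta_i)^{-1}=(d-2)/(d-k-2)$.

(b) Here $|f-\tilde f|\le\rho$. The poisoned Gibbs measure is therefore at most $e^{2\rho/\tau}\mu_\tau$, and its gap is at least $e^{-2}\gamma\ge\gamma/8$. Theorem 4 applies to both losses with the same parameters and error $1/(8R)$. The total additive error is at most $(e^2+1)/(8R)\le2/R$. ∎

**Proof of Corollary 10.** We have $k/d\le\lambda\mathbb Eh_i\le\log\frac{d-2}{d-k-2}$, so $\mathbb Et_N\to t$. For large $d$, Theorem 3 applies with $Q=\log d$, and (4) shows that $t_N\to t$ in probability.

It remains to check that the law of $X_{t'}$ is continuous in total variation at $t'=t$. Fix a small $\delta>0$. For $|t'-t|<\delta$, Lemma 1 places $X_{t'}$ within $O(\sqrt\delta)$ of $X_{t-\delta}$ plus an independent Gaussian of variance $\int_{t-\delta}^{t'}2\tau_s\,ds$ per coordinate. These Gaussians converge in total variation as $t'\to t$. Letting $\delta\to0$ finishes the proof. ∎
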